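# Minimal penalties for arbitrary estimators, and the price of an unknown variance in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal-penalty algorithms select among linear estimators without knowing the residual variance. We extend them to arbitrary procedures in homoscedastic Gaussian regression. Consider any measurable procedure that takes the variance as an input. Assume that its risk is at most $r$ times the risk of the raw data for all variances in a short window above the true one, with $r$ bounded away from $1$. Using this procedure as a black box, and knowing only that $2^{-n}\le\sigma^2\le 2^n$, we build a randomized estimator whose relative loss is at most $r/(1-r)$ with large probability, up to a factor arbitrarily close to $1$ and a remainder of order $\log(n)/n$. The variance is therefore not needed at first order when $\log(n)/n\ll r\ll1$. We also determine all continuous guarantees, as functions of $r$, that can hold asymptotically for every procedure: $r/(1-r)$ is the smallest one that vanishes at $0$. Finally, for estimators with a $1$-Lipschitz residual map, such as the Lasso, we give a minimal-penalty criterion whose phase transition locates $\sigma^2$ as soon as one estimator with at most $n/2$ degrees of freedom has a small bias at variances between $2\sigma^2$ and $5\sigma^2/2$.

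**Keywords:** estimator selection, minimal penalty, unknown variance, residual-variance estimation, oracle inequality.

## 1. Introduction

Most regression procedures are first designed for a known noise level $\sigma^2$, which enters a penalty, a threshold or a likelihood. The slope heuristics of Birgé and Massart (2007) removes this requirement for model selection. The selected dimension jumps when the constant in front of the penalty crosses $\sigma^2$, and the jump can be observed. Arlot and Bach (2011) extended the idea to linear estimators. The survey of Arlot (2019) asks how far it can be pushed. In particular, its Sections 8.3 and 8.5 call for observable phase transitions for the Lasso, for large collections of models, and for general estimators.

Other ways of dispensing with $\sigma^2$ have been found one problem at a time. Examples are multiplicative penalties for linear models (Baraud et al., 2009) and the square-root and scaled Lasso (Belloni et al., 2011; Sun and Zhang, 2012); Giraud et al. (2012) review this literature. It is also known that adaptation to the variance can be very costly (Verzelen, 2012). Behind these results lies one question.

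> Given any procedure that uses $\sigma^2$, how well can it be imitated without knowing $\sigma^2$?

**Contributions.** We answer this question at first order, in the worst case over procedures, for Gaussian noise and the quadratic loss. Let $r$ be the risk of the procedure divided by the risk of the raw data, maximized over a short window of variances above $\sigma^2$. We assume that $r$ is bounded away from $1$ and that $\sigma^2$ lies in a known range, which can be as wide as $[2^{-n},2^n]$.

1. A minimal-penalty algorithm achieves the relative loss $r/(1-r)$, with a leading constant close to $1$ and a remainder of order $\log(n)/n$ (Theorem 1). It applies to any finite collection of measurable procedures. It also estimates $\sigma^2$, with a relative error of order $r+\sqrt{\log(n)/n}$.
2. As a consequence, the exact minimax risk of every star-shaped class is attained without knowing the variance, provided that the relative minimax risk lies well between $\log(n)/n$ and $1$ and that $\sigma^2$ lies in a polynomial range (Corollary 1).
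3. The function $r/(1-r)$ cannot be improved. Theorem 2 describes all attainable continuous guarantees.
4. The price disappears when some consistent estimator of $\sigma^2$ is available. Theorem 3 provides one from nonlinear estimators with a $1$-Lipschitz residual map and a small bias, extending Proposition 3 of Arlot (2019).

Theorem 1 is a result about what is statistically possible. For a fixed accuracy its algorithm calls each procedure polynomially many times, but the exponent is too large for practical use.

## 2. A minimal-penalty algorithm for arbitrary procedures

### 2.1. Framework

The data are
$$
Y=F+\varepsilon\in\mathbb R^n,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\qquad n\ge2,
$$
where $F$ and $\sigma^2$ are unknown. We write $\langle u,w\rangle_n=n^{-1}\sum_iu_iw_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. The letter $Z$ denotes a standard Gaussian vector of $\mathbb R^n$. The letter $L$ denotes a numerical constant that may change from line to line.

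A *procedure* is a map $h:\mathbb R^n\times(0,\infty)\to\mathbb R^n$ that is Borel in its first argument. A statistician who knows the variance would use $h(Y,\sigma^2)$. Penalized selection among exponentially many models, the Lasso with a parameter proportional to $\sigma$, posterior means and trained denoisers are all procedures.

Let $(h_m)_{m\in\mathcal M}$ be a finite collection of procedures, possibly a single one. For $\tau>0$, our benchmark is the *relative oracle risk*
$$
r_\tau(F,\sigma^2):=\sup_{\sigma^2\le v\le(1+\tau)\sigma^2}\ \min_{m\in\mathcal M}\ \frac1v\,\mathbb E\big\|h_m(F+\sqrt v\,Z,v)-F\big\|_n^2 . \tag{1}
$$
The raw data, $h(y,v)=y$, give $r_\tau=1$. Definition (1) only involves the procedures when they are given the *correct* variance. Nothing is assumed about their behavior otherwise, so plugging in an estimate of $\sigma^2$ carries no guarantee.

**Remark 1 (The window).** Usual risk bounds have the form $\inf_j\{A_j(F)+\sigma^2B_j\}$ with $A_j\ge0$. Divided by $\sigma^2$, they are nonincreasing in $\sigma^2$, so they bound $r_\tau$ with no loss.

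Some window is necessary, because the digits of the variance could encode the signal. Let $(F_i)_{i\ge1}$ be dense in $\mathbb R^n$ and let $h(y,1+2^{-i})=F_i$. This procedure has zero risk at each $(F_i,1+2^{-i})$. Every $\mathcal N(F,I_n)$ is a total-variation limit of the corresponding distributions. An estimator imitating $h$ would thus have a small loss at every $F\in\mathbb R^n$, which is impossible.

### 2.2. Minimal and optimal penalties

Suppose that an estimator $f$ has an error orthogonal to the noise. Then $Q:=\|Y-f\|_n^2$ is close to $\sigma^2+\|f-F\|_n^2$. Such estimators can be compared through their empirical risks alone.

Now consider the estimators $(1-a)f+aY$ for $a\in[0,1]$. They behave as affine estimators with matrix $aI_n$, whose minimal and optimal penalty shapes are $2a-a^2$ and $2a$ (Arlot and Bach, 2011). With the minimal shape, the penalized criterion is
$$
(1-a)^2Q+C(2a-a^2)=C+(1-a)^2(Q-C).
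$$
Minimize it over $a$ and over a set of such estimators $f$. The selected degrees of freedom jump from $n$ to $0$ when $C$ crosses the smallest value of $Q$. With the optimal shape and a constant $u$, the minimizer in $a$ is $(1-u/Q)_+$.

This reasoning is general, because any estimator better than $Y$ can be moved along a line until its error is orthogonal to the noise. In the next lemma, $N$ stands for the noise and $d$ for the error.

**Lemma 1.** *Let $N\neq0$ and $d$ be vectors with $\|d\|_n^2=\rho\|N\|_n^2$ and $\rho<1$. The line through $N$ and $d$ contains a unique point $e_0$ orthogonal to $N$, and $\|e_0\|_n^2\le\|d\|_n^2/(1-\rho)$.*

*Proof.* Existence and uniqueness follow from $\langle N-d,N\rangle_n>0$. The squared distance from $0$ to the line is $\|N\|_n^2\|e_0\|_n^2/(\|N\|_n^2+\|e_0\|_n^2)$. It is at most $\|d\|_n^2$, and rearranging gives the bound. ∎

### 2.3. Data-driven algorithm

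Three difficulties remain.

- Orthogonality to $\varepsilon$ cannot be observed. We add a small known noise in a random direction $W$, and impose orthogonality to $W$ instead.
- A procedure needs the exact variance of its input. We add further noise at many levels, one of which nearly completes the unknown variance to the value announced to the procedure.
- A bound on the risk does not prevent failure on the sample at hand. We repeat each call with independent noises.

**Algorithm 1.** *Input:* $Y$, $(h_m)_{m\in\mathcal M}$, $\tau\in(0,1/2]$, $\gamma\ge1$, and an integer $J\in[1,n]$.

Let $\mathcal C$ be the set of integer powers of $2$ in $[2^{-J},2^{J+3}/\tau]$. Let $\mathcal V$ be the set of integer powers of $1+\tau/3$ in $[2^{-J},2^{J+1}]$. Put $x=(\gamma+1)\log n$ and $B=\lceil xe^{25x/\tau}\rceil$. Draw independent standard Gaussian vectors $W,W_1,\dots,W_B$, independent of $Y$.

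1. For each $C\in\mathcal C$, put $s_C=\tau\sqrt{C/32}$ and build a set $\mathcal F_C$ as follows. For each $m\in\mathcal M$, $v\in\mathcal V$, $j\in\{1,\dots,n\}$ and $b\in\{1,\dots,B\}$, let
$$
Y'=Y+s_CW+\sqrt{jv/n}\;W_b .
$$
If $Y'$ and $h_m(Y',v)$ define a line that meets the hyperplane $\{f:\langle W,f-Y\rangle_n=0\}$ at exactly one point, add this point to $\mathcal F_C$.
2. Let $\hat f_C$ be a point of $\mathcal F_C$ closest to $Y$. Find the smallest $C\in\mathcal C$ such that $\mathcal F_C\ne\emptyset$ and $\|Y-\hat f_C\|_n^2\le C$.
3. Put $\widetilde F=\hat f_C$ for this value of $C$, or $\widetilde F=Y$ if there is none. Put $\widehat C=\|Y-\widetilde F\|_n^2$.

*Output:* $\widetilde F$ and $\widehat C$.

Step 2 locates the jump of Section 2.2. If a guess $u\ge0$ of the variance is available, the optimal penalty leads to
$$
\widetilde F(u):=Y-\min\{1,u/\widehat C\}\,(Y-\widetilde F),
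$$
with $\widetilde F(u)=Y$ when $\widehat C=0$. Note that $\widetilde F(\widehat C)=\widetilde F$.

### 2.4. What can be proved

**Theorem 1.** *There are numerical constants $L_0$ and $L$ such that the following holds in the framework of Section 2.1. Run Algorithm 1 with parameters satisfying*
$$
\Delta:=\frac{\gamma\log n+\log\operatorname{card}\mathcal M}{n\tau^4}\le\frac{\tau^2}{L_0}. \tag{2}
$$
*Let $F\in\mathbb R^n$ and $\sigma^2\in[2^{-J},2^J]$ be such that $r:=r_\tau(F,\sigma^2)\le1-\tau$. Then, with probability at least $1-n^{-\gamma}$,*
$$
\|\widetilde F-F\|_n^2\le\sigma^2\Big[(1+2\tau)\frac r{1-r}+L\Delta\Big], \tag{3}
$$
$$
-L\sqrt\Delta\ \le\ \frac{\widehat C}{\sigma^2}-1\ \le\ (1+2\tau)\frac r{1-r}+L\sqrt\Delta , \tag{4}
$$
*and, for all $a\in[0,1]$ and all $u\ge0$,*
$$
\|(1-a)\widetilde F+aY-F\|_n^2\le(1-a)^2\|\widetilde F-F\|_n^2+\sigma^2\big(a^2+La\sqrt\Delta\big), \tag{5}
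$$
$$
\|\widetilde F(u)-F\|_n^2\le\sigma^2\Big[(1+3\tau)\,r+4\Big(\frac u{\sigma^2}-1\Big)^2+L\Delta\Big]. \tag{6}
$$

**What Theorem 1 says about adaptation.** When $r$ is small, (3) is an oracle inequality with leading constant close to $1$. For fixed $\tau$ and a collection of polynomial size, its remainder has the same order as in Theorem 1 of Arlot (2019), which concerns projection estimators. A procedure that selects among $2^n$ models counts here as one element of $\mathcal M$.

**What it says about the variance.** By (4), every consistent procedure for $F$ yields a consistent estimator of $\sigma^2$. The error is of order $r$, up to the parametric term, whereas residuals and the triangle inequality only give $\sqrt r$. Inequality (6) holds for all $u$ on one event, so $u$ may depend on the data. With any consistent variance estimator, however slow, $r/(1-r)$ improves to $r$.

**Minimax adaptation.** For $T\subset\mathbb R^n$, let
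$$
R(T,v):=\inf_h\ \sup_{F\in T}\ \frac1v\,\mathbb E\|h(F+\sqrt v\,Z,v)-F\|_n^2
$$
be the relative minimax risk when the variance $v$ is known.

**Corollary 1.** *Let $(T_m)_{m\in\mathcal M}$ be a finite family of star-shaped subsets of $\mathbb R^n$. Let $\tau$ and $J$ be as in Algorithm 1, with $2^J\le n^c$ for some $c>0$, and assume (2) with $\gamma=2c+2$. There is a nonrandomized estimator $\widehat F$, depending on $Y$ only, such that*
$$
\sup_{F\in T_m}\frac{\mathbb E\|\widehat F-F\|_n^2}{\sigma^2}\le(1+2\tau)\frac{R(T_m,\sigma^2)}{1-R(T_m,\sigma^2)}+L\Delta
$$
*for all $m\in\mathcal M$ and all $\sigma^2\in[2^{-J},2^J]$ with $R(T_m,\sigma^2)\le1-2\tau$.*

Corollary 1 is proved in Appendix A.1. Suppose that $c$ is fixed and that $\operatorname{card}\mathcal M$ is polynomial in $n$. Given sequences with $\log(n)/n\ll a_n\le b_n\ll1$, take $\tau=(\log(n)/(na_n))^{1/7}$. Then $\widehat F$ is asymptotically minimax *with the exact constant*, simultaneously over all $m$ and all $\sigma^2$ in the range such that $a_n\le R(T_m,\sigma^2)\le b_n$.

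Every convex set and every cone is star-shaped. The result thus covers sparse regression with an arbitrary design, low-rank matrices, piecewise-constant signals and shape constraints, whether or not their minimax constant has been computed.

### 2.5. Bibliographical remarks

**Algorithms.** Removing the degrees of freedom of a linear estimator by moving away from $Y$ is the nil-trace construction of Li (1985), who used it to explain generalized cross-validation. The estimator $\widetilde F(u)$ is a shrinkage estimator in the sense of Stein (1981). Adding noise to measure degrees of freedom goes back at least to Breiman (1992) and Ramani et al. (2008). The independence used in Step 1 below is the one behind the coupled bootstrap of Oliveira et al. (2024). These risk estimates take the variance as given. Lemma 2 is a form of the reverse hypercontractivity of Borell (1982).

**Theory.** The expression $r/(1-r)$ is known as the error of the best estimator with zero expected divergence under a given prior (Ma and Ping, 2017; Tachella et al., 2025). The latter work is the closest to ours. It uses this constraint to train denoisers at an unknown noise level, computes its cost at the population level, and points out the Gaussian prior as the unfavorable case. Theorem 1 needs no prior and uses a single observation.

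Baraud et al. (2014) select among arbitrary estimators with unknown variance. Their leading constant is larger than $1$, and their bound has an additional term that depends on approximating the estimators by given linear spaces. Bellec and Zhang (2021) prove oracle inequalities for Lipschitz estimators with known variance. Shen (2026) studies minimax estimation of the noise level from one observation, with blind denoising as a motivation. To our knowledge, no earlier result transfers the risk of an arbitrary procedure to the unknown-variance setting.

### 2.6. Proof of Theorem 1

Steps 1 and 2 define a large-probability event. Step 3 rules out a premature jump, Steps 4 and 5 bound the loss of $\hat f_C$, and Step 6 concludes.

After rescaling the data, the procedures and the grids, we assume that $\sigma=1$. The grid $\mathcal C$ is geometric with ratio $2$ and meets $[4/\tau,8/\tau]$. Since $(1+\tau/2)(1+\tau/3)\le1+\tau$, the grid $\mathcal V$ contains some $v^\star\in[1+\tau/2,1+\tau]$. Let $m^\star$ attain the minimum in (1) at $v^\star$.

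Call $C\in\mathcal C$ *regular* if $1/2<C\le8/\tau$. We write $s=s_C$ when $C$ is fixed. For regular $C$,
$$
s\ge\tau/8\qquad\text{and}\qquad s^2\le\tau/4\le1/8. \tag{7}
$$

Let $K$ be the number of quintuples $(C,m,v,j,b)$, and put
$$
y=x+\log K,\qquad\delta=2\sqrt{y/n},\qquad\theta=10\delta/\tau .
$$
Condition (2) gives $1/\tau\le n$, so both grids have at most $Ln^2$ points. Hence $y\le L(\gamma\log n+\log\operatorname{card}\mathcal M)/\tau$. The constants $L$ do not depend on $L_0$, which we take large enough to have
$$
\theta^2\le L\tau\Delta,\qquad\theta\le\tau^{3/2}/1000,\qquad 1/n\le\delta\le\tau^{5/2}/10^4. \tag{8}
$$

#### Step 1: concentration inequalities

Let $G$ be a standard Gaussian vector, and let $E$ be a subspace of dimension at most $3$, independent of $G$. Then
$$
\mathbb P\big(\big|\|G\|_n-1\big|>\delta\big)\le2e^{-y},\qquad
\mathbb P\big(\exists z\in E:\ |\langle G,z\rangle_n|>\delta\|z\|_n\big)\le3e^{-y}. \tag{9}
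$$
The first bound holds because each side of $-2\sqrt{ny}\le\chi^2_n-n\le2\sqrt{ny}+2y$ fails with probability at most $e^{-y}$ (Laurent and Massart, 2000). The second holds because $\mathbb P(\chi_3^2>4y)\le e^{-y}\,\mathbb Ee^{\chi_3^2/4}=2^{3/2}e^{-y}$. We apply (9) three times.

*(i) The two noises.* We require
$$
\big|\|\varepsilon\|_n-1\big|\le\delta,\qquad\big|\|W\|_n-1\big|\le\delta,\qquad|\langle W,\varepsilon\rangle_n|\le\delta\|\varepsilon\|_n. \tag{10}
$$

*(ii) All calls.* For a given quintuple, let
$$
U=\varepsilon+sW,\qquad V=\frac{s\varepsilon-W}{\sqrt{1+s^2}},\qquad E=\operatorname{span}\big(U,\ W_b,\ h_m(Y',v)-F\big).
$$
The vector $V$ is standard Gaussian and independent of $(U,W_b)$. Since $Y'=F+U+\sqrt{jv/n}\,W_b$, the space $E$ is a function of $(U,W_b)$. We require, for every quintuple,
$$
|\langle V,z\rangle_n|\le\delta\|z\|_n\qquad\text{for all }z\in E. \tag{11}
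$$
The point of $\mathcal F_C$ produced by this quintuple, if any, lies in $F+E$.

*(iii) The calls with the right variance.* For regular $C$, let $j=\lceil n(v^\star-1-s^2)/v^\star\rceil$, $t=jv^\star/n$ and $w=1+s^2+t$. By (7), we have $1\le j\le n$ and
$$
t\ge\tau/4,\qquad v^\star\le w\le(1+1/n)v^\star .
$$
Put $N_b=U+\sqrt t\,W_b$, which has distribution $\mathcal N(0,wI_n)$, and $d_b=h_{m^\star}(F+N_b,v^\star)-F$. Gaussian regression gives
$$
W=\frac sw\,N_b+\sqrt{1-s^2/w}\;G_b , \tag{12}
$$
where $G_b$ is standard Gaussian and independent of $N_b$. We require, for all regular $C$ and all $b$,
$$
\Big|\frac{\|N_b\|_n}{\sqrt w}-1\Big|\le\delta,\qquad|\langle G_b,z\rangle_n|\le\delta\|z\|_n\quad\text{for all }z\in\operatorname{span}(N_b,d_b). \tag{13}
$$

By (9) and the union bound, (10), (11) and (13) all hold outside an event of probability at most $(7+8K)e^{-y}\le15e^{-x}$.

#### Step 2: one of the calls succeeds

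**Lemma 2.** *Let $U\sim\mathcal N(0,\alpha I_n)$, let $t,x>0$, and let $A$ be a Borel set. Put $q(z)=\mathbb P(z+\sqrt t\,Z\in A)$. If $\mathbb E\,q(U)\ge2e^{-x}$, then with probability at least $1-e^{-x}$,*
$$
q(U)\ge\exp\Big(-x\big(1+2\sqrt{\alpha/t}\big)^2\Big).
$$

*Proof.* The set $A$ has positive Lebesgue measure, so $q>0$ everywhere. Let $\ell=\sqrt{\log(1/q)}$. For $z\ne z'$, let $\beta$ be their Euclidean distance divided by $\sqrt{2t}$. Hölder's inequality, applied to the likelihood ratio, gives $q(z')\le q(z)^{1-1/p}e^{(p-1)\beta^2}$ for every $p>1$. If $\ell(z)>\beta$, the choice $p=\ell(z)/\beta$ yields $\ell(z')\ge\ell(z)-\beta$. This inequality is trivial otherwise. Hence $\ell$ is $(2t)^{-1/2}$-Lipschitz.

By Gaussian concentration (Boucheron et al., 2013, Theorem 5.6), each tail of $\ell(U)-\mathbb E\,\ell(U)$ at level $\xi$ has probability at most $e^{-\xi^2t/\alpha}$. The assumption gives $\mathbb P(\ell(U)\le\sqrt x)\ge e^{-x}$. The lower tail then shows that $\mathbb E\,\ell(U)\le\sqrt x+\sqrt{\alpha x/t}$, and the upper tail concludes. ∎

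Fix a regular $C$ and let
$$
A=\big\{z:\ \|h_{m^\star}(F+z,v^\star)-F\|_n^2\le(1+1/n)\,rv^\star\big\}.
$$
Markov's inequality gives $\mathbb P(\sqrt{v^\star}Z\in A)\ge1/(n+1)$. The density of $\mathcal N(0,v^\star I_n)$ with respect to $\mathcal N(0,wI_n)$ is at most $(w/v^\star)^{n/2}\le\sqrt e$. Since $x\ge2\log n$ and $n$ is large by (2),
$$
\mathbb P(N_b\in A)\ge\frac1{\sqrt e\,(n+1)}\ge2e^{-x}.
$$

We apply Lemma 2 with $\alpha=1+s^2$. Here $\alpha/t\le4.5/\tau$, so $(1+2\sqrt{\alpha/t})^2\le25/\tau$. The vectors $N_b$ are independent given $U$. By the choice of $B$, outside an event of probability at most $2e^{-x}$,
$$
\text{there is some }b\le B\text{ with }\|d_b\|_n^2\le(1+1/n)\,rv^\star. \tag{14}
$$

There are at most $5+\log_2(1/\tau)$ regular values of $C$. The total probability excluded so far is at most $L\log(1/\tau)\,n^{-\gamma-1}$, which is at most $n^{-\gamma}$ by (2). The rest of the proof is deterministic and takes place on the remaining event.

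#### Step 3: no value $C\le1/2$ is accepted

Let $C\le1/2$, and suppose that some $f\in\mathcal F_C$ satisfies $\|Y-f\|_n^2\le C$. The vector $z=f-Y-sW=(f-F)-U$ belongs to the corresponding space $E$. The definition of $\mathcal F_C$ gives $\langle W,z\rangle_n=-s\|W\|_n^2$. Since
$$
W=\frac s{1+s^2}\,U-\frac1{\sqrt{1+s^2}}\,V,
$$
inequality (11) implies $s\|W\|_n^2\le(s\|U\|_n+\delta)\|z\|_n$.

Here $s\le\sqrt{C/128}\le1/16$. So (8) and (10) give $\|U\|_n\le1.08$ and $\|z\|_n\le1.09\sqrt C$. Moreover $\delta\sqrt C/s\le\theta$. Dividing by $s$, we obtain
$$
0.98\le\|W\|_n^2\le1.09\,\big(1.08\sqrt C+\theta\big)\le0.85,
$$
which is a contradiction.

#### Step 4: an oracle inequality within $\mathcal F_C$

Let $C$ be regular, let $f\in\mathcal F_C$, and put $e=f-F$. The definition of $\mathcal F_C$ gives $\langle W,e\rangle_n=\langle W,\varepsilon\rangle_n$. Since $\varepsilon=(\sqrt{1+s^2}\,V+W)/s$, inequalities (7), (10) and (11) yield
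$$
|\langle\varepsilon,e\rangle_n-\zeta|\le\theta\|e\|_n,\qquad\text{where }\zeta:=\frac{\langle W,\varepsilon\rangle_n}{s}\ \text{ satisfies }\ |\zeta|\le\theta. \tag{15}
$$
Therefore $\|Y-f\|_n^2-\|\varepsilon\|_n^2+2\zeta+\theta^2$ lies between $(\|e\|_n-\theta)^2$ and $(\|e\|_n+\theta)^2$. The quantity $\zeta$ is the same for all $f\in\mathcal F_C$, so
$$
\|\hat f_C-F\|_n\le\min_{f\in\mathcal F_C}\|f-F\|_n+2\theta. \tag{16}
$$

#### Step 5: $\mathcal F_C$ contains a good point

Let $C$ be regular. Take $b$ as in (14), and write $N=N_b$ and $d=d_b$. By (8) and (13), we have $\|N\|_n\le2$ and
$$
\rho:=\frac{\|d\|_n^2}{\|N\|_n^2}\le\frac{(1+\delta)\,r}{(1-\delta)^2}\le r+4\delta .
$$
Since $1-r\ge\tau$, it follows that $1-\rho\ge(1-r)(1-0.4\,\theta)>0$. Lemma 1 provides a point $e_0$ orthogonal to $N$, on the line through $N$ and $d$, such that
$$
\|e_0\|_n^2\le(1+\tau)(1+\theta)\frac r{1-r}\le\frac2\tau . \tag{17}
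$$

The line used by the algorithm consists of the points $F+e_0+\mu(N-e_0)$ with $\mu\in\mathbb R$. By (12) and (13),
$$
|\langle W,e_0\rangle_n|\le\delta\|e_0\|_n\qquad\text{and}\qquad\langle W,N\rangle_n\ge s(1-\delta)^2-2\delta .
$$
With (7), (8) and (17), this gives $\langle W,N-e_0\rangle_n\ge\tau/10$. The line thus meets the hyperplane at exactly one point $f\in\mathcal F_C$, whose parameter satisfies
$$
|\mu|=\frac{|\langle W,\varepsilon-e_0\rangle_n|}{\langle W,N-e_0\rangle_n}\le\theta\,(2+\|e_0\|_n).
$$
Hence $\|f-F\|_n\le\|e_0\|_n+\theta(2+\|e_0\|_n)^2$. By (8) and (17), $\theta(4+\|e_0\|_n)\le\tau/200$. Combining these bounds with (16), we get
$$
\|\hat f_C-F\|_n\le(1+\tau/200)\,\|e_0\|_n+6\theta .
$$
We square this inequality, using $(p+q)^2\le(1+\tau/2)p^2+(1+2/\tau)q^2$ and (17). For every regular $C$,
$$
\|\hat f_C-F\|_n^2\le(1+2\tau)\frac r{1-r}+\frac{90\,\theta^2}\tau\le\frac{1.2}\tau . \tag{18}
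$$

#### Step 6: conclusion

By (10) and (18), every regular $C$ satisfies $\|Y-\hat f_C\|_n^2\le2(1+\delta)^2+2.4/\tau\le4/\tau$. So any point of $\mathcal C$ in $[4/\tau,8/\tau]$ is accepted. By Step 3, the value selected by the algorithm is regular. Then (18) and (8) give (3). We also note that $\widehat C\le4/\tau$.

Let $e=\widetilde F-F$. By (8), (10), (15) and (18),
$$
|\langle\varepsilon,e\rangle_n|\le\theta(1+\|e\|_n)\le L\sqrt\Delta\qquad\text{and}\qquad\big|\|\varepsilon\|_n^2-1\big|\le L\sqrt\Delta . \tag{19}
$$
Expanding $\widehat C=\|\varepsilon-e\|_n^2$ gives (4), and expanding $\|(1-a)e+a\varepsilon\|_n^2$ gives (5). For $L_0$ large enough, the terms $L\sqrt\Delta$ in (4) and (5) are at most $\tau$. In particular $\widehat C\ge1/2$.

It remains to prove (6). Let $\psi(\lambda)=\|\varepsilon-\lambda(\varepsilon-e)\|_n^2$, which is the loss of $Y-\lambda(Y-\widetilde F)$. This quadratic function satisfies
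$$
\psi(\lambda)=\min\psi+\frac{\big(\lambda\widehat C-\langle\varepsilon,\varepsilon-e\rangle_n\big)^2}{\widehat C}.
$$
By (3), and (5) with $a=r$, we have $\min\psi\le\psi(1-r)\le(1+3\tau)r+L\Delta$. For $\widetilde F(u)$ we have $\lambda\widehat C=\min\{u,\widehat C\}$. By (4) and (19), this number differs from $\langle\varepsilon,\varepsilon-e\rangle_n$ by at most $|u-1|+L\sqrt\Delta$. Since $\widehat C\ge1/2$, inequality (6) follows. ∎

## 3. The price cannot be lowered

A continuous function $\varphi:[0,1)\to[0,\infty)$ is called *attainable* if the following holds. For every sequence of procedures (one for each $n$) and every $\tau>0$, there are possibly randomized estimators $\widehat F_n$, not depending on $\sigma^2$, such that for all $\rho\in[0,1)$ and $\eta>0$,
$$
\sup\ \mathbb P\Big(\|\widehat F_n-F\|_n^2>\big(\varphi(\rho)+\eta\big)\sigma^2\Big)\xrightarrow[n\to\infty]{}0 .
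$$
The supremum is over all $F\in\mathbb R^n$ and $\sigma^2\in[2^{-n},2^n]$ with $r_\tau(F,\sigma^2)\le\rho$. For $a\in[0,1]$, define
$$
\varphi_a(\rho):=a^2+(1-a)^2\frac\rho{1-\rho}=\rho+\frac{(\rho-a)^2}{1-\rho}.
$$

**Theorem 2.** *A continuous function $\varphi$ is attainable if and only if $\varphi\ge\varphi_a$ on $[0,1)$ for some $a\in[0,1]$. In particular, $\rho\mapsto\rho/(1-\rho)$ is the smallest attainable function that vanishes at $0$.*

Theorem 2 is proved in Appendix A.2. The curve $\varphi_a$ touches the diagonal only at $\rho=a$. A guarantee valid for all procedures can therefore match the known-variance risk at one level of risk, but not at two. The only bounded curve is $\varphi_1\equiv1$, which is the guarantee of the raw data. This is in the same spirit as the blow-up found by Verzelen (2012) for adaptation in ultra-high-dimensional regression.

The lower bound uses nothing more exotic than the James–Stein procedure. The same example shows that the upper bound in (4) is sharp at first order among variance estimators that are consistent at $F=0$.

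## 4. Residual-variance estimation from nonlinear estimators with a small bias

For projection estimators, the slope heuristics needs a model with a small *bias*, and its risk may be large. By (6), an assumption of this kind removes the price of Section 3. We now show that it also suffices for nonlinear estimators.

Let $(\phi_m)_{m\in\mathcal M}$ be finitely many maps from $\mathbb R^n$ to $\mathbb R^n$ whose residual maps $g_m(y)=y-\phi_m(y)$ are $1$-Lipschitz. This holds for the fitted values of any least-squares estimator with a convex penalty or constraint, whatever the design. With $W$ standard Gaussian and independent of $Y$, define
$$
\operatorname{crit}_C(m):=\big\langle g_m(Y+\sqrt C\,W),\ g_m(Y-\sqrt C\,W)\big\rangle_n . \tag{20}
$$
Liu et al. (2024) use such antithetic perturbations to estimate prediction errors.

If $\phi_m(y)=A_my$ is linear, the expectation of (20) over $W$ is
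$$
\|Y-A_mY\|_n^2+C\,\frac{2\operatorname{tr}A_m-\operatorname{tr}(A_m^\top A_m)}n-C .
$$
Up to the last term, which does not depend on $m$, this is the minimal-penalty criterion of Arlot and Bach (2011). For projections it is the criterion of Birgé and Massart (2007).

The interpolating estimator $\phi(y)=y$ has criterion $0$ for every $C$. We look for the first value of $C$ at which it is beaten by a margin $\lambda$:
$$
\widehat C_\lambda:=\inf\Big\{C\ge0:\ \min_{m\in\mathcal M}\operatorname{crit}_C(m)<-\lambda\Big\}.
$$
The squared bias and the degrees of freedom of $\phi_m$ at variance $v$ are
$$
b_m(v)=\big\|\mathbb E\,\phi_m(F+\sqrt v\,Z)-F\big\|_n^2,\qquad D_m(v)=\frac n{\sqrt v}\,\mathbb E\big\langle Z,\phi_m(F+\sqrt v\,Z)\big\rangle_n .
$$
With $I=[2\sigma^2,5\sigma^2/2]$ and the convention $\min\emptyset=\infty$, put
$$
\mathcal B:=\min\Big\{\sup_{v\in I}b_m(v):\ m\in\mathcal M,\ \sup_{v\in I}D_m(v)\le n/2\Big\}.
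$$

**Theorem 3.** *Assume that every $g_m$ is $1$-Lipschitz, and let $\gamma\ge1$. There is a numerical constant $L_1$ such that, with probability at least $1-n^{-\gamma}$,*
$$
\sigma^2\le\widehat C_\lambda\le\sigma^2+8\mathcal B+16\lambda
$$
*for every $\lambda$ satisfying*
$$
\lambda\ge L_1\sigma^2\sqrt{\frac{\gamma\log n+\log\operatorname{card}\mathcal M}n}\qquad\text{and}\qquad\mathcal B+2\lambda<\frac{\sigma^2}{16}.
$$

Theorem 3 is proved in Appendix A.3. The two perturbed samples are positively correlated when $C<\sigma^2$, independent when $C=\sigma^2$, and negatively correlated beyond. As long as their correlation is nonnegative, no estimator can make the expectation of (20) negative.

For projections, $\mathcal B$ is the smallest approximation error in dimension at most $n/2$. We then recover the order of the deviation bound in Proposition 3 of Arlot (2019).

The margin $\lambda$ may depend on the data. Under the assumptions of Theorem 1, Step 6 gives $\sigma^2/2\le\widehat C\le4\sigma^2/\tau$. If $\mathcal B\le\sigma^2/32$ and $L_0$ is large enough, the choice $\lambda=2L_1\widehat C\,\tau^2\sqrt\Delta$ is therefore admissible. Combining Theorem 3 with (6), we obtain with probability at least $1-2n^{-\gamma}$
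$$
\|\widetilde F(\widehat C_\lambda)-F\|_n^2\le\sigma^2\Big[(1+3\tau)\,r+L\Big(\frac{\mathcal B}{\sigma^2}\Big)^2+L\Delta\Big].
$$

## 5. Conclusion and open problems

In homoscedastic Gaussian regression, neither linearity nor continuity is needed for a minimal-penalty algorithm to work. Under the assumptions of Theorem 1, not knowing the variance turns a relative risk $r$ into at most $r/(1-r)$ at first order, and this is sharp in the worst case over procedures.

Three questions remain open.

1. Algorithm 1 makes up to $\operatorname{card}(\mathcal M)\,n^{L\gamma/\tau}$ calls to the procedures. How many are necessary?
2. We have not optimized the powers of $\tau$ in Theorem 1. What is the best trade-off between the leading constant and the remainder?
3. Our proofs use the Gaussian distribution in an essential way. What is the price when the shape of the noise distribution is unknown as well?

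## References

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. *Journal de la SFdS*, 160(3). arXiv:1901.07277.

Arlot, S. and Bach, F. (2011). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884v2.

Baraud, Y., Giraud, C., and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.*, 37(2):630–672.

Baraud, Y., Giraud, C., and Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. Henri Poincaré Probab. Stat.*, 50(3):1092–1119.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49(4). arXiv:1811.04121.

Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4):791–806.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138:33–73.

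Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, 180:225–234.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.*, 87:738–754.

Giraud, C., Huet, S., and Verzelen, N. (2012). High-dimensional regression with unknown variance. *Statist. Sci.*, 27(4):500–518.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5):1302–1338.

Li, K.-C. (1985). From Stein's unbiased risk estimates to the method of generalized cross validation. *Ann. Statist.*, 13(4):1352–1377.

Liu, S., Panigrahi, S., and Soloff, J. A. (2024). Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423.

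Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access*, 5:2020–2033.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.*, 18. arXiv:2111.09447.

Ramani, S., Blu, T., and Unser, M. (2008). Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.*, 17(9):1540–1554.

Shen, Z. (2026). A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9(6):1135–1151.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika*, 99(4):879–898.

Tachella, J., Davies, M., and Jacques, L. (2025). UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. In *ICLR*. arXiv:2409.01985.

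Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*, 6:38–90.

## Appendix A. Remaining proofs

### A.1. Proof of Corollary 1

The minimax risk is invariant under translation, so we may compute it as if $T_m$ were star-shaped about $0$. Then $R(T_m,v)=R(T_m/\sqrt v,1)$ is nonincreasing in $v$.

For each $m$ and $v$, choose $h_m(\cdot,v)$ with maximal relative risk over $T_m$ at most $R(T_m,v)+1/n$. Write $R=R(T_m,\sigma^2)$. For $F\in T_m$ we have $r\le R+1/n\le1-\tau$, and hence
$$
\frac r{1-r}\le\frac R{1-R}+\frac1{n\tau^2}.
$$
On the event of Theorem 1, inequality (3) gives the announced bound for the loss of $\widetilde F$.

In all cases $\|\widetilde F-Y\|_n^2\le2^{J+3}/\tau$, so $\|\widetilde F-F\|_n^2\le2\|\varepsilon\|_n^2+16n^{2c}\sigma^2/\tau$. Since $\mathbb E\|\varepsilon\|_n^4\le3\sigma^4$, the complementary event contributes at most
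$$
\sigma^2\big(2\sqrt3\,n^{-\gamma/2}+16\,n^{2c-\gamma}/\tau\big)\le L\sigma^2\Delta
$$
to the risk. Finally, let $\widehat F$ be the average of $\widetilde F$ over $W,W_1,\dots,W_B$, and apply Jensen's inequality. ∎

### A.2. Proof of Theorem 2

**Sufficiency.** Run Algorithm 1 with $J=n$, $\gamma=1$ and $\tau_n=n^{-1/7}$. For large $n$, condition (2) holds, and $r_\tau\le\rho$ implies $r_{\tau_n}\le\rho\le1-\tau_n$. By (3) and (5), the estimator $(1-a)\widetilde F+aY$ attains $\varphi_a$. It therefore attains every larger function.

**Necessity.** Let $\varphi$ be attainable. For $n\ge3$, consider the James–Stein procedure $h(y,v)=\big(1-(n-2)v/\|y\|^2\big)y$, where $\|\cdot\|$ is the Euclidean norm. By Stein (1981),
$$
\mathbb E\|h(F+\sqrt v\,Z,v)-F\|^2=nv-(n-2)^2v^2\,\mathbb E\|F+\sqrt v\,Z\|^{-2}.
$$
Jensen's inequality then gives, for every $\tau>0$,
$$
r_\tau(F,\sigma^2)\le\frac{\|F\|_n^2}{\sigma^2+\|F\|_n^2}+\frac4n . \tag{21}
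$$
Let $\widehat F_n$ be estimators attaining $\varphi$ for this procedure.

Fix $\rho\in[0,1)$. Take $\sigma^2=1-\rho$ and draw $F\sim\mathcal N(0,\rho I_n)$. The right-hand side of (21) tends to $\rho$ in probability. Since $\varphi$ is continuous,
$$
\|\widehat F_n-F\|_n^2\le(1-\rho)\,\varphi(\rho)+o_{\mathbb P}(1). \tag{22}
$$

Under this model, $Y\sim\mathcal N(0,I_n)$ whatever $\rho$ is. Moreover $F=\rho Y+\sqrt{\rho(1-\rho)}\,G$, where $G$ is standard Gaussian and independent of $(Y,\widehat F_n)$. The cross term $\langle G,\widehat F_n-\rho Y\rangle_n$ is $O_{\mathbb P}(n^{-1/2})\|\widehat F_n-\rho Y\|_n$, so
$$
\|\widehat F_n-F\|_n^2=(1+o_{\mathbb P}(1))\,\|\widehat F_n-\rho Y\|_n^2+\rho(1-\rho)+o_{\mathbb P}(1).
$$
Let $A_n$ be the point of $[0,1]$ closest to $\langle\widehat F_n,Y\rangle_n/\|Y\|_n^2$. Projecting onto $Y$ gives $\|\widehat F_n-\rho Y\|_n^2\ge(A_n-\rho)^2\|Y\|_n^2$. With (22), we obtain
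$$
\mathbb P\big(\varphi_{A_n}(\rho)>\varphi(\rho)+\eta\big)\to0\qquad\text{for every }\eta>0.
$$

The distribution of $A_n$ does not depend on $\rho$. Let $\nu$ be one of its weak limit points. By the portmanteau theorem, each open set $\{a\in[0,1]:\varphi_a(\rho)>\varphi(\rho)+\eta\}$ has $\nu$-measure zero. Any $a$ in the support of $\nu$ thus satisfies $\varphi_a\le\varphi$ on $[0,1)$. Since $\varphi_a(0)=a^2$, the condition $\varphi(0)=0$ forces $a=0$. ∎

The remark on (4) follows from the same construction. A variance estimator that is consistent at $F=0$ and $\sigma^2=1$ tends to $1$ in probability under each of the above models, and there $1=\sigma^2/(1-\rho)$.

### A.3. Proof of Theorem 3

**Expectation of the criterion.** Fix $m$ and $C$, and put $v=\sigma^2+C$ and $G(z)=g_m(F+\sqrt v\,z)$. The vectors $(\varepsilon\pm\sqrt C\,W)/\sqrt v$ are standard Gaussian, with coordinatewise correlation $\varrho=(\sigma^2-C)/v$.

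Let $\omega_k\ge0$ be the expected squared $\|\cdot\|_n$-norm of the component of degree $k$ in the Hermite expansion of $G$. The usual orthogonality relations for Hermite polynomials give
$$
\mathbb E\operatorname{crit}_C(m)=\sum_{k\ge0}\varrho^k\omega_k,\qquad\sum_{k\ge1}k\,\omega_k=\frac1n\,\mathbb E\|\nabla G(Z)\|_{\mathrm{HS}}^2\le v .
$$
Here $\omega_0=b_m(v)$, and by the Cauchy–Schwarz inequality,
$$
\omega_1=\frac1n\sum_{i,j}\big(\mathbb E[G_i(Z)Z_j]\big)^2\ge\big(\mathbb E\langle G(Z),Z\rangle_n\big)^2=v\Big(1-\frac{D_m(v)}n\Big)^2.
$$

If $C\le\sigma^2$, then $\varrho\ge0$, so $\mathbb E\operatorname{crit}_C(m)\ge0$ for every $m$. If $\sigma^2\le C\le3\sigma^2/2$ and $m_0$ attains $\mathcal B$, then $v\in I$ and
$$
\mathbb E\operatorname{crit}_C(m_0)\le\mathcal B+\frac{\varrho v}4+\frac{\varrho^2v}2\le\mathcal B-\frac{C-\sigma^2}8 . \tag{23}
$$

**Concentration.** Write $g_\pm=g_m(Y\pm\sqrt C\,W)$. Then $\operatorname{crit}_C(m)=P^2-Q^2$, where
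$$
P=\tfrac12\|g_++g_-\|_n,\qquad Q=\tfrac12\|g_+-g_-\|_n .
$$
Let $\bar P=(\mathbb EP^2)^{1/2}$ and $\bar Q=(\mathbb EQ^2)^{1/2}$, and note that $\bar Q\le\sqrt C$.

Both $P$ and $Q$ are $\sqrt{v/n}$-Lipschitz functions of the standard Gaussian vector $(\varepsilon/\sigma,W)$. By Gaussian concentration and the Poincaré inequality, each of $|P-\bar P|$ and $|Q-\bar Q|$ exceeds $\sqrt{v/n}\,(1+\sqrt{2y})$ with probability at most $2e^{-y}$.

As functions of $\sqrt C$, the quantities $P$ and $Q$ are $\|W\|_n$-Lipschitz, while $\bar P$ and $\bar Q$ are $1$-Lipschitz. Take a grid of mesh $\sigma/n$ for $\sqrt C\in[0,\sigma\sqrt{3/2}]$, which has at most $2n$ points, and put $y=\gamma\log n+\log(10n\operatorname{card}\mathcal M)$. Apply the union bound, together with the bound $\|W\|_n\le1+2\sqrt{y/n}$ from (9). With probability at least $1-n^{-\gamma}$, for all $m$ and all $C\le3\sigma^2/2$,
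$$
\max\{|P-\bar P|,\ |Q-\bar Q|\}\le\kappa:=L\sigma\sqrt{\frac{\gamma\log n+\log\operatorname{card}\mathcal M}n}.
$$
Choose $L_1=7L$. Every admissible $\lambda$ then satisfies $7\kappa\sigma\le\lambda<\sigma^2/32$, and in particular $\kappa\le\sigma$.

**Below $\sigma^2$.** For $C\le\sigma^2$ we have $\bar P\ge\bar Q$ for every $m$. Hence
$$
\operatorname{crit}_C(m)\ge(\bar Q-\kappa)_+^2-(\bar Q+\kappa)^2\ge-5\kappa\sigma\ge-\lambda .
$$
This proves that $\widehat C_\lambda\ge\sigma^2$.

**Above $\sigma^2$.** For $m=m_0$ and $\sigma^2\le C\le3\sigma^2/2$, inequality (23) gives $\bar P^2\le\bar Q^2+\mathcal B$. So $\bar P$ and $\bar Q$ are both at most $3\sigma/2$, and
$$
\operatorname{crit}_C(m_0)\le\bar P^2-\bar Q^2+2\kappa(\bar P+\bar Q)+\kappa^2\le\mathcal B-\frac{C-\sigma^2}8+\lambda .
$$
The right-hand side is smaller than $-\lambda$ for all $C$ in the interval $(\sigma^2+8\mathcal B+16\lambda,\ 3\sigma^2/2]$, which is nonempty by assumption. Hence $\widehat C_\lambda\le\sigma^2+8\mathcal B+16\lambda$. ∎
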